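# The Exact Limit of Learned ISTA at Every Depth, Attained without Training by Error-based Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the smallest error that a neural network of a given depth can reach in high-dimensional sparse coding. The dictionary is any incoherent matrix, and the code has independent, identically distributed entries. The network may have arbitrary dense weights of bounded norm, arbitrary Lipschitz activations, skip connections, width proportional to the dimension, and thresholds chosen separately for each observation. We prove that a network with $d$ layers cannot beat $d$ steps of Bayes-optimal orthogonal approximate message passing, however it is trained. A single untrained network with analytic weights and error-based thresholding (EBT) attains this bound at every depth and for every centered distribution with finite variance. For noiseless data, we deduce that every additional layer strictly helps, and we obtain the optimal slope of the error curve in decibels per layer.

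## 1 Introduction

Sparse coding estimates a code $x^\star\in\mathbb R^n$ from an observation $y=Ax^\star+\varepsilon$, where $A\in\mathbb R^{m\times n}$ is a dictionary with $m<n$ and $\varepsilon$ is noise. Learned ISTA (LISTA) [2] unfolds a few iterations of a thresholding algorithm and trains the resulting weights and thresholds. Its variants are compared by the error they reach after $d$ layers. Li, Wu, Guo and Zhang [1] proposed EBT, which computes each threshold from the current residual. They reported faster convergence and better adaptivity to changes in the data distribution.

This leaves two questions. How fast can a trained network converge? And how much speed is lost when one network must serve all distributions? The obstacle is the lower bound. Known bounds either restrict the weights to prescribed functions of $A$ or restrict the activation patterns (Appendix A). A trained network has $\Theta(n^2)$ free weights per layer, and these can depend on $A$ in any way.

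We answer both questions for fixed depth and $n\to\infty$. Theorem 1 bounds the error of every network with bounded weights from below by an explicit number $\mathcal E_d$. Theorem 2 shows that an untrained EBT network attains $\mathcal E_d$ without knowing the distribution. To our knowledge, Theorem 1 is the first sharp lower bound for LISTA with freely trained weight matrices.

## 2 Preliminary Knowledge

A layer of LISTA is $x^{(t+1)}=\mathrm{sh}_{b^{(t)}}(W^{(t)}x^{(t)}+U^{(t)}y)$, where $\mathrm{sh}_b$ is soft thresholding at level $b$. EBT-LISTA [1] takes
$$
W^{(t)}=I-U^{(t)}A,\qquad b^{(t)}=\rho^{(t)}\|U^{(t)}(Ax^{(t)}-y)\|_\phi,\qquad \phi\in\{1,2\}. \tag{1}
$$

Throughout, $n\to\infty$ and $m/n\to\delta\in(0,1)$. The entries of $x^\star$ are i.i.d. with a law $\pi$ of finite, positive variance. The noise is $\varepsilon=\sigma w$, where $\sigma\ge0$ and $w\sim N(0,I_m)$ is independent of $x^\star$.

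**Definition 1.** A deterministic sequence of dictionaries is *incoherent* if their $m$ singular values stay in a fixed compact subset of $(0,\infty)$ and, for each $\lambda\ge0$, there is a number $\delta(\lambda)$ such that
$$
\frac1n\sum_{i,j}\big(A^T(AA^T+\lambda I)^{-1}A-\delta(\lambda)I\big)_{ij}^4\to0. \tag{2}
$$
If $\sigma=0$, only $\lambda=0$ is required. We put $U_\lambda=\delta(\lambda)^{-1}A^T(AA^T+\lambda I)^{-1}$.

Taking traces shows that $\delta(\cdot)$ is continuous with values in $(0,1)$, and that $\delta(0)=\delta$. The rows of the matrix in (2) have bounded Euclidean norm, so (2) holds whenever its largest entry tends to zero in absolute value. Thus every sequence of unit-norm tight frames with vanishing mutual coherence is incoherent. So are Gaussian dictionaries with $N(0,1/m)$ entries, almost surely, by orthogonal invariance and the Marchenko–Pastur law.

**Definition 2.** For integers $d,L$, the class $\mathcal N(d,L)$ consists of the maps $y\mapsto h^d\in\mathbb R^n$ given by
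$$
h^0=y,\qquad G^l=W^l(h^0,\dots,h^{l-1}),\qquad h^l_j=\varphi^l_j(G^l_{[j]}),\qquad l=1,\dots,d.
$$
Here $W^l$ is any matrix with at most $Ln$ rows and $\|W^l\|_{\rm op}\le L$. The coordinates of $G^l$ are partitioned into blocks $G^l_{[j]}$ of size at most $L$. Each activation $\varphi^l_j$ is any $L$-Lipschitz function.

Biases are part of the activations. All weights and activations may depend on $n$, $A$, $\pi$ and $\sigma$.

Let $X\sim\pi$ and $Z\sim N(0,1)$ be independent. For $\tau>0$, let $\eta_{\pi,\tau}(r)=\mathbb E[X\mid X+\tau Z=r]$, and let $\mathrm{mmse}_\pi(\tau)$ be its mean squared error. Comparison with the best linear estimator gives $a:=\mathrm{mmse}_\pi(\tau)/\tau^2<1$. Define the shrinkage function
$$
\psi_{\pi,\tau}(r)=\frac{\eta_{\pi,\tau}(r)-ar}{1-a}.
$$
Starting from $v_0=\operatorname{Var}X$, put
$$
\lambda_t=\frac{\sigma^2}{v_{t-1}},\quad 
\tau_t^2=\frac{1-\delta(\lambda_t)}{\delta(\lambda_t)}\,v_{t-1},\quad 
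\mathcal E_t=\mathrm{mmse}_\pi(\tau_t),\quad 
\frac1{v_t}=\frac1{\mathcal E_t}-\frac1{\tau_t^2}. \tag{3}
$$
This is the known state evolution of Bayes-optimal orthogonal, or vector, approximate message passing (OAMP) [6, 7].

## 3 Methods

The untrained network keeps the weight coupling and the threshold rule of (1). It replaces soft thresholding by a shrinkage function fitted to the layer's own input. It starts at $x^{(0)}=0$, and layer $t$ has three steps.

1. Set $\hat v=\max\{(\|y-Ax^{(t-1)}\|_2^2-m\sigma^2)/\|A\|_F^2,\ 1/n\}$ and $\hat\lambda=\sigma^2/\hat v$. Compute
$$
r^{(t)}=x^{(t-1)}+U_{\hat\lambda}(y-Ax^{(t-1)}),\qquad 
b^{(t)}=\sqrt{\frac{1-\delta(\hat\lambda)}{n}}\;\big\|U_{\hat\lambda}(Ax^{(t-1)}-y)\big\|_2. \tag{4}
$$
2. Choose a law $\hat\pi$ that minimizes, up to an additive $1/n$, the Wasserstein distance $W_2$ between $\hat\pi*N(0,(b^{(t)})^2)$ and the empirical law of the entries of $r^{(t)}$. This is a convex problem over laws on the line.
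3. Set $x^{(t)}=\psi_{\hat\pi,b^{(t)}}(r^{(t)})$ entrywise. In the last layer, use $\eta$ in place of $\psi$.

If $b^{(t)}=0$, the layer returns $r^{(t)}$.

For noiseless data, every layer has the same weight $U=A^\dagger/\delta$. The threshold in (4) is then the rule (1) with $\phi=2$ and $\rho=\sqrt{(1-\delta)/n}$. This coefficient depends on neither the layer nor the data distribution, which is the disentanglement sought in [1].

## 4 Theoretical Analysis

We assume from now on that the dictionaries are incoherent. All proofs are in Appendix B.

### 4.1 The limit of trained networks

To cover adaptive thresholds, we consider families of networks indexed by finitely many scalars.

**Theorem 1 (Lower bound for arbitrary weights).** Fix $d$ and $L$. For each $n$, let $H_\theta\in\mathcal N(d,L)$, $\theta\in[-L,L]^L$, satisfy
$$
\|H_\theta(y)-H_{\theta'}(y)\|_2\le L\|\theta-\theta'\|_2\,(\sqrt n+\|y\|_2).
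$$
Then, for every $\epsilon>0$,
$$
\mathbb P\Big(\inf_\theta\frac1n\|H_\theta(y)-x^\star\|_2^2\ge\mathcal E_d-\epsilon\Big)\to1 .
$$

A constant family gives the bound for a single network, such as LISTA or a fully connected ReLU network. Taking $\theta$ to be the thresholds, step sizes and momentum coefficients covers every rule that selects bounded values for them. This includes rule (1), and also the ideal rule of [1] that uses the unknown error $x^{(t)}-x^\star$. The sequence of networks is arbitrary, so the theorem applies to the result of any training procedure that is independent of the test sample and stays in the class.

Some bound on the weights is necessary. Without one, the first layer could quantize $y$, and the second could pack the result into one real number and use its activations as look-up tables. Two layers would then approximate any decoder.

### 4.2 EBT mechanism without training

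**Theorem 2 (Optimality of EBT).** For every $\pi$ with mean zero and every $d$, the network of Section 3 satisfies
$$
\frac1n\|x^{(d)}-x^\star\|_2^2\to\mathcal E_d\qquad\text{in probability.}
$$
Moreover, for every $\pi$ and $\epsilon>0$, there are $L$ and networks in $\mathcal N(d,L)$ whose squared error per coordinate is at most $\mathcal E_d+\epsilon$ with probability tending to one.

Thus $\mathcal E_d$ is the exact optimum at depth $d$, and adapting to an unknown distribution costs no additional layer.

### 4.3 The value of a layer

**Corollary 1.** Let $\sigma=0$.

(a) If $\pi$ is not Gaussian, then $\mathcal E_1>\mathcal E_2>\cdots$. Furthermore, $\mathcal E_d\to0$ if and only if $\mathrm{mmse}_\pi(\tau)<\delta\tau^2$ for all $\tau>0$.

(b) Let each entry be standard Gaussian with probability $\alpha\in(0,1)$ and zero otherwise. Put $\Lambda=\frac{\delta(1-\alpha)}{\alpha(1-\delta)}$. The optimal normalized mean squared error satisfies
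$$
\frac{\mathcal E_d}{\alpha}\ge\frac{1-\alpha}{1+\Lambda+\dots+\Lambda^d}.
$$
If $\mathcal E_d\to0$, then $\mathcal E_d/\mathcal E_{d+1}\to\Lambda$.

Part (a) separates every depth from the next: neither training nor a constant-factor increase in width can replace one layer. Part (b) says that the error curve has limiting slope at most $10\log_{10}\Lambda$ dB per layer, with equality whenever the optimal error tends to zero. The simulations of [1] use $\delta=1/2$ and $\alpha=0.05,\ 0.1,\ 0.2$. The corresponding bounds are about $12.8$, $9.5$ and $6.0$ dB per layer.

## 5 Conclusion

We have found the optimal tradeoff between depth and accuracy for sparse coding networks with bounded weights and linear width. An untrained EBT network attains it. The results keep $d$ and $L$ fixed as $n\to\infty$, so they leave room for gains from training in small dimension, with coherent dictionaries, or with dependent entries. Discontinuous operations, such as hard support selection, are covered only when the jump is replaced by a Lipschitz ramp.

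## Appendix A: Related works

The convergence analyses in [1, 3, 4, 5] assume a coherence condition that allows only $O(\sqrt m)$ nonzero entries. The lower bound in [4] assumes that no layer produces a false positive. The superlinear convergence in [5] concerns growing depth at fixed dimension, and so is consistent with Corollary 1.

The closest lower bounds are those of Celentano, Montanari and Wu [9, 10]. They prove that Bayes AMP is optimal among methods that access a Gaussian matrix through multiplication by $A$ and $A^T$. For spiked matrices, [11] allows spectral functions of the data matrix. Optimality among low-degree polynomials is studied in [12, 13]. None of these classes contains networks whose weights depend arbitrarily on $A$.

Borgerding, Schniter and Rangan [8] observed that training an unfolded vector AMP network reproduces its analytic parameters. Theorem 1 shows that those parameters are asymptotically optimal within a much larger architecture. In [14], the denoisers of unfolded AMP are provably learned while its matrices are held fixed.

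The network in Section 3 combines existing ideas: EBT [1], analytic weights [4], OAMP [6, 7], and empirical Bayes estimation inside message passing [16]. State evolution for largely deterministic matrices appears in [15] under stronger entrywise bounds. Our central limit step is Chatterjee's second-order Poincaré argument [17]. The new step is to prove an approximate Gaussian integration-by-parts identity between the OAMP error and every network of no greater depth.

## Appendix B: Theoretical Analysis

### B.1 Notation and tools

Constants $C$ may depend on all fixed quantities, but not on $n$. All dimensions are at most $Cn$. A matrix is *bounded* if its operator norm is always at most $C$. For a possibly random matrix $M$, put
$$
|M|_p=\Big(\frac1n\,\mathbb E\sum_{i,j}|M_{ij}|^p\Big)^{1/p}.
$$
We write $M\approx M'$ if $|M-M'|_2\to0$. This relation survives multiplication by bounded matrices. For bounded $M$, we have $|M|_4^4\le C|M|_2^2$.

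Let $\|M\|_S=(\operatorname{tr}(MM^T)^2)^{1/4}$ be the Schatten 4-norm. It satisfies
$$
\|BMB'\|_S\le\|B\|_{\rm op}\|M\|_S\|B'\|_{\rm op},\qquad \|\operatorname{diag}z\|_S=\|z\|_4,\qquad \sum_i\|M_{i,:}\|_2^4\le\|M\|_S^4 .
$$

A limit holds *for most $i$* if it holds uniformly outside a deterministic set of $o(n)$ indices. Nonnegative numbers whose average tends to zero tend to zero for most $i$.

**Lemma 1.** If $\pi_k\to\pi$ in $W_2$ and $b_k\to\tau>0$, then $\mathrm{mmse}_{\pi_k}(b_k)\to\mathrm{mmse}_\pi(\tau)$. The functions $\eta_{\pi_k,b_k}$ and $\psi_{\pi_k,b_k}$ converge locally uniformly to $\eta_{\pi,\tau}$ and $\psi_{\pi,\tau}$, and are bounded in absolute value by $C(1+|r|)$. In particular, $\mathcal E_d$ is continuous in $\pi$.

**Proof.** The numerator and denominator in Bayes' formula converge locally uniformly, and the limiting denominator is positive. The likelihood decreases with $|X-r|$, so the posterior mean of $|X-r|$ is at most its prior mean. Hence $|\eta(r)|\le2|r|+\mathbb E|X|$. Coupling the priors in $L^2$ gives convergence of the mean squared errors by uniform integrability. The remaining claims follow from the definitions. ∎

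Call $\pi$ *regular* if it is the law of $\kappa(Z)$, where $\kappa$ is smooth, $\kappa'>0$, and $\kappa(z)=z$ outside a compact set. Regular laws are dense in $W_2$. Indeed, one can approximate the monotone map that transports $Z$ to $X$ by a bounded smooth map with positive derivative, and join that map to the identity far from the origin.

A regular law has a smooth positive density $\omega$ with respect to $N(0,1)$, equal to one outside a compact set. The density $p_\tau$ of $X+\tau Z$ is a Gaussian density times $\mathbb E\,\omega(cr+c'Z)$, for constants $c,c'$. Tweedie's formula $\eta(r)=r+\tau^2(\log p_\tau)'(r)$ then shows that $\eta$ and $\psi$ have bounded first and second derivatives.

**Until the end of B.3, the prior is regular.** Write $x=x^\star$ and $u=(x,w)$. Let $\nabla$ denote the Jacobian in $u$. Put $J=\binom{I_n}{0}$, so that $\nabla_xH=\nabla H\,J$.

The vector $u$ is a coordinatewise bi-Lipschitz image of a standard Gaussian vector $g$. The Gaussian Poincaré inequality [18] therefore gives $\mathbb E|F-\mathbb EF|^p\le C\,\mathbb E\|\nabla F\|_2^p$ for scalar $F$ and $p=2,4$. Summing over the coordinates of a vector $H$ yields
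$$
\mathbb E\|H-\mathbb EH\|_4^4\le C\,\mathbb E\|\nabla H\|_S^4. \tag{5}
$$

Let $\Phi$ be the diagonal Jacobian of $g\mapsto u$. Let $g'$ be an independent copy of $g$, and let $[\,\cdot\,]_s$ mean evaluation at $sg+\sqrt{1-s^2}\,g'$. For a vector $F$, define
$$
K[F]=\Phi\int_0^1\mathbb E_{g'}\big[\Phi\,(\nabla F)^T\big]_s\,ds .
$$
The Gaussian covariance identity (see [17]) states that, for $C^1$ maps with derivatives of polynomial growth,
$$
\operatorname{Cov}(H,F)=\mathbb E\big[\nabla H\,K[F]\big]. \tag{6}
$$

We use two notions of smallness.

- A vector $F$ is *flat* if it is $C$-Lipschitz and $\frac1n\sum_i\mathbb E\big(\|\nabla_xF_i\|_4^4+\|\nabla^2F_i\|_S^4\big)\to0$.
- A random matrix $V$ with columns $V_i$ is *rigid* if it is bounded and $\frac1n\sum_i\mathbb E\|\nabla V_i\|_S^4\to0$.

They are related by
$$
F\text{ flat}\quad\Longrightarrow\quad K[F]\text{ rigid and }|J^TK[F]|_4\to0. \tag{7}
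$$
To see this, differentiate a column of $K[F]$. Differentiating $\nabla F_i$ produces $\nabla^2F_i$ between bounded matrices. Differentiating a factor $\Phi$ produces a diagonal matrix supported on the $x$-coordinates, whose Schatten norm is controlled by $\|\nabla_xF_i\|_4$. Each interpolated vector is standard Gaussian, so Jensen's inequality gives both assertions.

### B.2 Two lemmas on products of Jacobians

A network is *smooth* if its activations are $C^2$ with second derivatives bounded by $C$. The next lemma says that, along rigid directions, derivatives that vanish in expectation vanish entrywise.

**Lemma 2.** Consider a smooth network and a rigid matrix $V$ with $n+m$ rows. If $l\ge1$ and $\mathbb E[\nabla G^kV]\approx0$ for $k=1,\dots,l$, then $|\nabla h^lV|_4\to0$.

**Proof.** We show by induction that each $\nabla h^kV$ is rigid. This holds for $k=0$ because $\nabla h^0$ is constant and bounded.

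Suppose it holds before layer $k$. Then $\nabla G^kV$ is rigid, since $W^k$ is bounded. Inequality (5) and the hypothesis on the mean give $|\nabla G^kV|_4\to0$.

We have $\nabla h^k=\Sigma\,\nabla G^k$, where $\Sigma$ is the block diagonal Jacobian of the activations. For a column $z$ of $\nabla G^kV$,
$$
\nabla(\Sigma z)=\Sigma\,\nabla z+\Sigma'[z]\,\nabla G^k ,
$$
where $\Sigma'[z]$ is block diagonal with blocks $z_{[j]}^T\nabla^2\varphi_j^k$. The blocks have bounded size, so
$$
\|\Sigma z\|_4\le C\|z\|_4,\qquad \|\nabla(\Sigma z)\|_S\le C\big(\|\nabla z\|_S+\|z\|_4\big).
$$
Thus $\nabla h^kV$ is rigid and $|\nabla h^kV|_4\to0$. ∎

A diagonal matrix $D$ is *tame* if it is bounded and its diagonal is a $C$-Lipschitz vector function of $u$. It is *centered* if, in addition, $\mathbb ED\approx0$. A *chain* of length $k\ge0$ is a product
$$
R=M_0D_1M_1\cdots D_kM_k,
$$
where the $D_j$ are centered and the $M_j$ are deterministic and bounded, with $|M_j|_4\to0$. No independence is assumed.

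**Lemma 3.** Every chain $R$ of fixed length satisfies $|R|_4\to0$. If $D$ is centered and $D'$ is tame, then $\mathbb E[DRD']\approx0$.

**Proof.** Let $Y$ be a product of a fixed number of tame matrices and bounded deterministic matrices. For one tame factor, write $Y=Y'\operatorname{diag}(z)Y''$. Its contribution to the Jacobian of row $i$ of $Y$ is $Y''^T\operatorname{diag}(Y'_{i,:})\nabla z$. This has Schatten norm at most $C\|Y'_{i,:}\|_4$. Hence (5) gives
$$
|Y-\mathbb EY|_4\le C\sum_{Y'}|Y'|_4, \tag{8}
$$
where $Y'$ ranges over the partial products to the left of the tame factors.

The first claim holds for length zero. Suppose it holds up to length $k$, and let $R$ have length $k$. Put $N=\mathbb E[DRD']$ and $Y=RD'N^T$. Every $Y'$ in (8) is a chain of length at most $k$. By Hölder's inequality,
$$
|N|_2^2=\frac1n\sum_i\mathbb E[D_{ii}Y_{ii}]\le C|\mathbb ED|_2+C|Y-\mathbb EY|_4\to0 .
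$$
This proves the second claim for length $k$.

A chain of length $k+1$ has the form $M_0DR$. Its mean is $\approx0$ by the second claim with $D'=I$. Its fluctuation tends to zero in $|\cdot|_4$ by (8). This completes the induction. ∎

### B.3 Integration by parts against a network

Consider the OAMP iteration that knows $\pi$. Put $U_t=U_{\lambda_t}$ and $Q_t=I-U_tA$, and abbreviate $\eta_t=\eta_{\pi,\tau_t}$, $\psi_t=\psi_{\pi,\tau_t}$ and $a_t=\mathcal E_t/\tau_t^2$. Define
$$
f^0=(\mathbb EX)\mathbf 1,\qquad r^t=Q_tf^{t-1}+U_ty,\qquad f^t=\psi_t(r^t).
$$
Thus $f^t$ is layer $t$ of a smooth network. Its error vectors are
$$
q^t=f^t-x,\qquad e^t=r^t-x=Q_tq^{t-1}+\sigma U_tw,\qquad \xi^t=x-\eta_t(r^t).
$$
For $t\ge1$,
$$
q^t=-\frac{\xi^t+a_te^t}{1-a_t},\qquad v_t=\frac{a_t\tau_t^2}{1-a_t}. \tag{9}
$$
Let $R_t=X+\tau_tZ$. Since $\eta_t'(R_t)=\operatorname{Var}(X\mid R_t)/\tau_t^2$, we have
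$$
\mathbb E\psi_t'(R_t)=0,\qquad \mathbb E[\psi_t(R_t)-X]=0,\qquad \mathbb E\big[X(\psi_t(R_t)-X)\big]=-v_t. \tag{10}
$$

The matrix $Q_t$ is symmetric and bounded, and $|Q_t|_4\to0$ by (2). The identity $(v_{t-1}AA^T+\sigma^2I)U_t^T=v_{t-1}A/\delta(\lambda_t)$ gives
$$
\sigma^2U_t^T-v_{t-1}AQ_t=\tau_t^2A. \tag{11}
$$
Multiplying on the left by $U_t$ gives
$$
v_{t-1}Q_t^2+\sigma^2U_tU_t^T=\tau_t^2I+(v_{t-1}-\tau_t^2)Q_t. \tag{12}
$$

Put $D_0=0$ and $D_s=\operatorname{diag}\psi_s'(r^s)$; these matrices are tame. Put $B_{tt}=I$ and $B_{ts}=D_tQ_t\cdots D_{s+1}Q_{s+1}$ for $s<t$. The chain rule gives
$$
\nabla_xq^t=\sum_{s=0}^tB_{ts}(D_s-I),\qquad \nabla_wq^t=\sigma\sum_{s=1}^tB_{ts}D_sU_s, \tag{13}
$$
and, for a deterministic vector $z$,
$$
\nabla^2\langle z,q^t\rangle=\sum_{s=1}^t(\nabla r^s)^T\operatorname{diag}(B_{ts}^Tz)\operatorname{diag}\big(\psi_s''(r^s)\big)\nabla r^s .
$$
Let $M$ be deterministic and bounded, with $|M|_4\to0$. If $D_1,\dots,D_t$ are centered, each $MB_{ts}$ is a chain. These formulas and Lemma 3 then show that
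$$
Mq^t\text{ is flat.} \tag{14}
$$

For a $C$-Lipschitz vector $H$, define
$$
\Delta_t(H)=\operatorname{Cov}(H,q^t)+v_t\,\mathbb E\nabla_xH .
$$
This deterministic matrix is linear in $H$, and it is bounded by (6). It measures how far $x-f^t$ is from satisfying the integration-by-parts formula of $N(0,v_tI)$.

**Proposition 1.** For every fixed $t\ge0$ and every smooth network:

(a) If $t\ge1$, then for most $i$ the pair $(x_i,e_i^t)$ has bounded fourth moments and converges in law to $(X,\tau_tZ)$.

(b) If $1\le l\le t$, then $\max_j|\operatorname{Cov}(h_j^l,\xi_i^t)|\to0$ for most $i$.

(c) If $0\le l\le t$, then $\Delta_t(h^l)\approx0$.

(d) $\|\mathbb Eq^t\|_2^2=o(n)$, $\operatorname{Cov}(q^t,w)\approx0$ and $\operatorname{Cov}(q^t,q^t)\approx v_tI$.

**Proof.** For $t=0$, we have $q^0=\mathbb Ex-x$, and (c) and (d) hold exactly. Let $t\ge1$ and assume the proposition for all earlier indices. By (a) and (10), the matrices $D_1,\dots,D_{t-1}$ are centered. We drop the index $t$ from $e,r,\xi,\tau$.

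*Step 1: proof of (a).* By (14), $e$ is flat, since adding a bounded linear function of $w$ preserves flatness. Put $K=K[e]$. By (d) at $t-1$ and (12), we have $\mathbb Ee_i\to0$ and $\operatorname{Var}e_i\to\tau^2$ for most $i$.

The scalar $\nabla e_i\,K_i$ has mean $\operatorname{Var}e_i$ by (6). Its gradient has norm at most $C(\|\nabla^2e_i\|_S+\|\nabla K_i\|_S)$. Flatness, (7) and Poincaré's inequality therefore give, for most $i$,
$$
\nabla e_i\,K_i\to\tau^2,\qquad K_{ii}\to0,\qquad \partial_{x_i}e_i\to0\qquad\text{in }L^2. \tag{15}
$$
For a bounded smooth function $\chi$ with bounded gradient, (6) now yields
$$
\mathbb E[e_i\chi(x_i,e_i)]=\tau^2\,\mathbb E\,\partial_2\chi(x_i,e_i)+o(1).
$$
Fourth moments are bounded by Poincaré's inequality. Taking complex exponentials for $\chi$ gives a differential equation for the characteristic function of any limit law. It identifies that law as the law of $(X,\tau Z)$. This proves (a).

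By (10), $D_t$ is centered and $\mathbb Eq_i^t\to0$ for most $i$. For the other indices, use $|\mathbb Eq_i^t|\le C(1+|\mathbb Ee_i|)$ and $\|\mathbb Ee\|_2^2=o(n)$. Hence $\|\mathbb Eq^t\|_2^2=o(n)$.

*Step 2: the input layer.* Apply Lemma 3 to the terms with $s<t$ in (13), and use $\mathbb ED_t\approx0$. This gives
$$
\mathbb E\nabla_xf^t\approx0,\qquad \operatorname{Cov}(q^t,w)=\mathbb E\nabla_wq^t\approx0. \tag{16}
$$
We have $K[x]=JD'$ for a tame matrix $D'$. So (6), (13) and Lemma 3 give
$$
\operatorname{Cov}(q^t,x)=\mathbb E[\nabla_xq^t\,D']\approx\mathbb E[(D_t-I)D'].
$$
The right side is diagonal, so the off-diagonal part of $\operatorname{Cov}(q^t,x)$ is negligible. Its diagonal entries are bounded, and by (a) and (10) they tend to $-v_t$ for most $i$. Therefore
$$
\operatorname{Cov}(x,q^t)\approx-v_tI. \tag{17}
$$
Since $h^0=Ax+\sigma w$, equations (16) and (17) prove (c) for $l=0$.

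*Step 3: directions that the network cannot detect.* Fix $1\le l\le t$. The matrix $T=J-K/\tau^2$ is rigid.

For $k\le l$, the vector $G^k$ is a bounded linear function of $h^0,\dots,h^{k-1}$. Hence $\Delta_{t-1}(G^k)\approx0$ by (c) at $t-1$. Also, $G^k$ depends on $u$ only through $y$. With $\Gamma=\mathbb E\nabla_yG^k$, this means $\mathbb E\nabla_xG^k=\Gamma A$ and $\operatorname{Cov}(G^k,w)=\sigma\Gamma$. By (11),
$$
\operatorname{Cov}(G^k,e)\approx\Gamma\big(-v_{t-1}AQ_t+\sigma^2U_t^T\big)=\tau^2\,\mathbb E\nabla_xG^k .
$$
In view of (6), this says that $\mathbb E[\nabla G^kT]\approx0$. Lemma 2 gives $|\nabla h^lT|_4\to0$.

Write $\mathcal D_iH=\nabla H\,T_i$ for the derivative along column $i$ of $T$. Together with (15), we obtain, for most $i$,
$$
\mathcal D_ix_i\to1,\qquad \mathcal D_ir_i\to0,\qquad \mathcal D_ih_j^l\to0\qquad\text{in }L^2,\text{ uniformly in }j. \tag{18}
$$

*Step 4: proof of (b).* Let $p(s,z)$ be the joint density of $(X,R_t)$, which is smooth and positive. Let $p_X$ be the density of $X$. For $\chi\in C_c^\infty(\mathbb R^2)$, put
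$$
\mathcal S\chi=\frac{\partial_s(p\chi)}p=\partial_s\chi+\Big(\frac{p_X'(s)}{p_X(s)}+\frac{z-s}{\tau^2}\Big)\chi .
$$
Let $\bar h=h_j^l-\mathbb Eh_j^l$, which is bounded in $L^2$ uniformly in $j$. Put $H=\chi(x_i,r_i)\bar h$. Integration by parts in $x_i$ and (6) give
$$
\mathbb E\,\mathcal D_iH=-\mathbb E\Big[\Big(\frac{p_X'(x_i)}{p_X(x_i)}+\frac{e_i-\mathbb Ee_i}{\tau^2}\Big)H\Big].
$$
Expand the left side by the product rule and use (18). For most $i$, uniformly in $j$,
$$
\mathbb E\big[(\mathcal S\chi)(x_i,r_i)\,\bar h\big]\to0. \tag{19}
$$
The exceptional set of indices does not depend on $\chi$.

A function in $L^2(p)$ that is orthogonal to every $\mathcal S\chi$ has zero distributional derivative in $s$. It therefore depends only on $z$, and so is orthogonal to $s-\eta_t(z)$. It follows that $s-\eta_t(z)$ lies in the $L^2(p)$-closure of the functions $\mathcal S\chi$.

By (a), $\mathbb E[(\xi_i-\mathcal S\chi(x_i,r_i))^2]$ converges to the corresponding squared distance in $L^2(p)$. This distance can be made arbitrarily small. Now (19) and the Cauchy–Schwarz inequality prove (b).

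*Step 5: proof of (c).* We use a second induction, on $l$, starting from Step 2. Put $M=\Delta_t(h^l)$. By (6) and (9),
$$
M_{ji}=-\frac{\operatorname{Cov}(h_j^l,\xi_i)}{1-a_t}+v_t\,\mathbb E\,\mathcal D_ih_j^l .
$$
By (b) and (18), $\max_j|M_{ji}|\to0$ for most $i$. All columns of $M$ have bounded Euclidean norm, so $|M|_4\to0$.

To strengthen this to $|M|_2\to0$, we use $M$ itself as a test matrix. By (14), $Mq^t$ is flat. Hence
$$
V=K[Mq^t]+v_tJM^T
$$
is rigid. By (6), $\mathbb E[\nabla H\,V]=\Delta_t(H)M^T$ for every $C$-Lipschitz $C^1$ vector $H$.

The induction on $l$ gives $\Delta_t(G^k)\approx0$ for $k\le l$. So Lemma 2 applies to $V$, and
$$
|MM^T|_4=\big|\mathbb E[\nabla h^lV]\big|_4\le|\nabla h^lV|_4\to0 .
$$
The matrix $MM^T$ has at most $Cn$ diagonal entries. Hölder's inequality gives
$$
|M|_2^2=\frac1n\operatorname{tr}MM^T\le C|MM^T|_4\to0 .
$$

*Step 6: proof of (d).* Apply (c) to the network that computes $f^t$. By (16), $\operatorname{Cov}(f^t,q^t)\approx0$. Subtracting (17) gives $\operatorname{Cov}(q^t,q^t)\approx v_tI$. The other two assertions were proved in Steps 1 and 2. ∎

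### B.4 Proof of Theorem 1

First take a regular prior and one smooth network. By Proposition 1(a), both $\operatorname{Var}\xi_i^d$ and $\operatorname{Cov}(x_i,\xi_i^d)$ tend to $\mathcal E_d$ for most $i$. By Proposition 1(b), $\operatorname{Cov}(h_i^d,\xi_i^d)\to0$ for most $i$. For these indices,
$$
\mathbb E(x_i-h_i^d)^2\ge\frac{\operatorname{Cov}(x_i-h_i^d,\xi_i^d)^2}{\operatorname{Var}\xi_i^d}\to\mathcal E_d .
$$
Thus the root loss $\|h^d-x\|_2/\sqrt n$ has second moment at least $\mathcal E_d-o(1)$. It is $C/\sqrt n$-Lipschitz in $u$, so its variance tends to zero. This proves the bound in probability.

For a general network in $\mathcal N(d,L)$, convolve each activation with a Gaussian kernel of width $\zeta$. The resulting network is smooth. The root loss changes by at most $C\zeta$, where $C$ depends only on $d$ and $L$. Let $\zeta\to0$ after $n\to\infty$.

For a general prior, choose a regular prior $\pi'$ with $W_2(\pi,\pi')<\zeta$. Couple the two codes entry by entry. With probability tending to one, their distance is at most $\zeta\sqrt n$. The root losses then differ by at most $C\zeta$, where $C$ does not depend on $\pi'$. Let $\zeta\to0$ and use the continuity of $\mathcal E_d$ from Lemma 1.

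Finally, $\|y\|_2\le C\sqrt n$ with probability tending to one. On this event, the root loss of $H_\theta$ is $C$-Lipschitz in $\theta$. A union bound over a sufficiently fine finite net of $[-L,L]^L$ completes the proof. ∎

### B.5 Proof of Theorem 2

All limits of random quantities in this proof are in probability. We first record two facts about the iteration of B.3 for a regular prior.

First, the empirical law of $(x_i,r_i^t)$ converges in $W_2$ to the law of $(X,R_t)$. To check this, work with the pairs $(x_i,e_i^t)$. Proposition 1(a) gives convergence of the expected averages of bounded Lipschitz functions. Proposition 1(d) and (12) give convergence of the expected second moments. Poincaré's inequality shows that the fluctuations vanish.

Second, for every bounded deterministic matrix $B$, Proposition 1(d) and Poincaré's inequality give
$$
\frac1n\|B(y-Af^{t-1})\|_2^2-\frac1n\operatorname{tr}\big(B(v_{t-1}AA^T+\sigma^2I)B^T\big)\to0 .
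$$
With $B=I$, the estimate $\hat v$ computed from $f^{t-1}$ tends to $v_{t-1}$. With $B=U_t$, the normalized trace tends to $v_{t-1}/\delta(\lambda_t)$. The map $\lambda\mapsto U_\lambda$ is continuous in operator norm, uniformly in $n$. Hence the threshold (4) computed from $f^{t-1}$ tends to $\tau_t$.

Now let $\pi$ be any centered prior. Choose regular priors $\pi_n\to\pi$ in $W_2$ so slowly that both facts hold along this sequence for all $t\le d$, with the limits belonging to $\pi$. This is possible by Lemma 1 and a diagonal argument. Couple a code $x$ with law $\pi_n^{\otimes n}$ to $x^\star$ so that $\|x-x^\star\|_2=o(\sqrt n)$. Run the iteration of B.3 on $Ax+\sigma w$, and the network of Section 3 on $Ax^\star+\sigma w$.

We show by induction that $\|x^{(t)}-f^t\|_2=o(\sqrt n)$ for $t<d$. This holds at $t=0$ because $\pi$ is centered. If it holds at $t-1$, then
$$
\hat\lambda\to\lambda_t,\qquad b^{(t)}\to\tau_t,\qquad \|r^{(t)}-r^t\|_2=o(\sqrt n).
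$$
So the empirical law of $r^{(t)}$ tends to $\pi*N(0,\tau_t^2)$ in $W_2$. Since $\pi$ is a candidate in the minimization, $\hat\pi*N(0,(b^{(t)})^2)$ has the same limit. Dividing characteristic functions and subtracting second moments shows that $\hat\pi\to\pi$ in $W_2$.

By Lemma 1, the shrinkage functions of the two runs converge locally uniformly to the same function, with a common linear growth bound. The joint empirical law of their inputs tends in $W_2$ to the law of $(R_t,R_t)$. Their outputs therefore differ by $o(\sqrt n)$, which completes the induction.

The same argument with $\eta$ at the last layer gives
$$
\frac1n\|x^{(d)}-x^\star\|_2^2\to\mathbb E\big(\eta_{\pi,\tau_d}(R_d)-X\big)^2=\mathcal E_d .
$$

For the last assertion of the theorem, start at $(\mathbb EX)\mathbf 1$ and use the deterministic choices $\hat\pi=\pi$, $\hat\lambda=\lambda_t$ and $b^{(t)}=\tau_t$. The argument above still applies. Replace the $d$ scalar functions by Lipschitz approximations in $L^2$ of the law of $R_t$, working from the last layer to the first. Choose each accuracy after the Lipschitz constants of the later layers are fixed. The total change in the limiting loss is then arbitrarily small, and the network lies in $\mathcal N(d,L)$ for some $L$. ∎

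### B.6 Proof of Corollary 1

(a) Put $\gamma=\tau^{-2}$ and $1/v(\tau)=1/\mathrm{mmse}_\pi(\tau)-\gamma$. By [19], the derivative of $\mathrm{mmse}_\pi$ with respect to $\gamma$ is $-\mathbb E[\operatorname{Var}(X\mid X+\tau Z)^2]$. Hence
$$
\frac{d}{d\gamma}\frac1v=\frac{\mathbb E[\operatorname{Var}(X\mid X+\tau Z)^2]}{\mathrm{mmse}_\pi(\tau)^2}-1\ge0 .
$$
Equality forces $\eta_{\pi,\tau}'$ to be constant. By Tweedie's formula, $X+\tau Z$ is then Gaussian, and so is $X$. Thus $v$ is strictly increasing in $\tau$ for a non-Gaussian prior.

Comparison with the best linear estimator gives $v\le v_0$, and strict monotonicity makes this inequality strict. The recursion $\tau_{t+1}^2=\frac{1-\delta}\delta v(\tau_t)$ therefore decreases strictly. It converges to its largest positive fixed point, or to zero if there is none.

The fixed points are the solutions of $\mathrm{mmse}_\pi(\tau)=\delta\tau^2$. For large $\tau$ the left side is smaller than the right side, so continuity gives the stated criterion.

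(b) Revealing whether $X=0$ gives $\mathrm{mmse}_\pi(\tau)\ge\alpha\tau^2/(1+\tau^2)$. Put $z_t=(1-\alpha)/\tau_t^2$. Then (3) gives $z_1=\Lambda$ and $z_{t+1}\le\Lambda(1+z_t)$. Consequently,
$$
\frac{\mathcal E_d}\alpha\ge\frac{1-\alpha}{1-\alpha+z_d}\ge\frac{1-\alpha}{1+\Lambda+\dots+\Lambda^d}.
$$

For fixed $k$, hard thresholding at level $k\tau$ shows that
$$
\limsup_{\tau\to0}\frac{\mathrm{mmse}_\pi(\tau)}{\tau^2}\le\alpha+\mathbb E\big[Z^2\mathbf 1_{|Z|>k}\big].
$$
Letting $k\to\infty$ and using the lower bound above, we get $\mathrm{mmse}_\pi(\tau)/\tau^2\to\alpha$. If $\mathcal E_d\to0$, then $\tau_d\to0$ and $a_d\to\alpha$. Therefore
$$
\frac{\mathcal E_{d+1}}{\mathcal E_d}=\frac{1-\delta}{\delta}\cdot\frac{a_{d+1}}{1-a_d}\to\frac1\Lambda .\qquad∎
$$
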